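# Selectivity from observed decisions in the stochastic multi-armed bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salomon, Audibert and El Alaoui showed that, beyond the class of consistent policies, one cannot in general match the better of two bandit policies in every environment. They left open the case where the decisions of these policies are observed but their rewards are not. We solve this case and find a sharp threshold at regret $n/\log n$. If the watched policies have regret $o(n/\log n)$, then one parameter-free UCB policy, which knows nothing about them, has a regret negligible compared with that of the best of them, up to an additive constant, in every environment. At regret $O(n/\log n)$ only a constant factor can be guaranteed. Above this rate no constant factor is possible, even for two known policies, and we determine the order of the optimal ratio. We also find how often one must look at the decisions. For $\alpha$-consistent policies with $0<\alpha<1$, slightly more than $\log\log n$ looks suffice, whereas $o(\log\log n)$ looks guarantee no better ratio than none.

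## 1. Introduction and notations

In a multi-armed bandit problem, an agent chooses repeatedly among actions of unknown value and learns only about the action he takes. Policies differ in how much they explore, so the one that suits an environment may do badly in another. Suppose that several hospitals run their own adaptive trials of the same treatments, with public prescriptions and private outcomes. Can a newcomer do as well as the hospital whose rule happens to suit the disease best?

The model consists of:

- a number of arms $K\ge2$;
- an unknown environment $\theta=(\nu_1,\dots,\nu_K)$ in the set $\Theta$ of all $K$-tuples of probability measures on $[0,1]$;
- a table of independent rewards $X_{k,s}\sim\nu_k$, where $X_{k,s}$ is paid by the $s$-th pull of arm $k$.

At each round $t$, a policy chooses an arm $I_t$ from its past observations, possibly at random. It does not know the horizon. We write $T_k(t)$ for the number of pulls of arm $k$ up to round $t$, and $\hat X_{k,s}$ for the average of $X_{k,1},\dots,X_{k,s}$. Let $\mu_k$ be the mean of $\nu_k$, let $k^*$ be an arm with the largest mean $\mu^*$, and set $\Delta_k=\mu^*-\mu_k$. The expected regret of a policy $A$ is
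$$r_n(A)=r_n(A,\theta)=\sum_{t=1}^n\mathbb E_\theta[\Delta_{I_t}]=\sum_{k=1}^K\Delta_k\,\mathbb E_\theta[T_k(n)].$$

Now let policies $A_1,\dots,A_M$ play in $\theta$, each with its own independent table, and let $I^i_t$ be the decision of $A_i$ at round $t$. An *observer* $S$ is one more player, also with an independent table. At the end of any round $t$ he may *look*, and he then learns $I^1_t,\dots,I^M_t$. He never sees the rewards of the others. We write $N(n)$ for his number of looks up to round $n$, and we compare his regret with
$$r_n^*=\min_{1\le i\le M}r_n(A_i).$$

A policy is *$\alpha$-consistent* if its regret is $o(n^a)$ for every $a>\alpha$ and every $\theta$. It is *consistent* if this holds with $\alpha=0$, and *Hannan consistent* if its regret is always $o(n)$. Among consistent policies there is nothing to select, since the lower bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996) applies to all of them and is attained (Honda and Takemura, 2010; Garivier et al., 2022).

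Salomon, Audibert and El Alaoui (2011) discovered that this fails for weaker notions of consistency. No policy matches, in all environments, both a given consistent policy and a sufficiently under-exploring version of the UCB1 policy of Auer et al. (2002a). They remarked that selection becomes easy when decisions and rewards are both visible. The intermediate case, in which only decisions are visible, is raised and left open in their Section 3.

Known methods do not settle it. The Exp4 policy (Auer et al., 2002b) loses an additive term of order $\sqrt{nK\log M}$, whereas $r_n^*$ may be logarithmic or smaller. In corralling (Agarwal et al., 2017; Arora et al., 2021; Pacchiano et al., 2022), the base policies learn only from the master's own rounds, so the impossibility above still applies.

The closest work is that of Jung, Kannan and Lutz (2020). They show that copying the most played arm of another agent gives bounded regret, provided that this agent suffers linear regret only with probability $O(n^{-w})$ for some $w>1$. They also show that a bound on the expected regret is not enough for this rule. Lupu et al. (2019) and Mirzaei et al. (2026) guide exploration by the actions of other agents, the former through the bonus of a UCB policy. Guo et al. (2022) and Petriconi et al. (2026) study what a learner's actions reveal about its environment.

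We characterize, for every concave regret rate, whether selection from decisions is possible (Theorem 6). We then determine how many looks it takes (Theorems 11 and 12). On the usual scales the results read as follows, up to an additive constant in the observer's regret.

| Regret of the watched policies | Best guaranteed ratio $r_n(S)/r_n^*$ | Threshold for the number of looks |
|---|---|---|
| $O(n^\alpha)$, $0<\alpha<1$ | tends to $0$ | $\log\log n$ |
| $O(n/(\log n)^\beta)$, $\beta>1$ | tends to $0$ | $\log n/\log\log n$ |
| $O(n/\log n)$ | bounded, but by no universal constant | |
| $O(n/(\log n)^\beta)$, $0<\beta<1$ | of order $(\log n)^{1-\beta}/\log\log n$ | |

A single observer achieves the whole middle column. He knows neither the policies nor their regret rates. The lower bounds hold even for observers who know the policies exactly.

Section 2 defines our observer and proves a finite-time oracle inequality. Section 3 states the characterization and proves its positive half. Section 4 proves its negative half, and Section 5 studies the number of looks.

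Throughout, an environment is *regular* if $\mu^*<1$ and some arm is suboptimal. Constants in $O(\cdot)$ may depend on the environment and on the policies involved.

## 2. Bounds on the expected regret of extended UCB policies

Let $f_k(t)\ge0$ be exploration levels, possibly random, known before round $t$. The policy UCB$(f)$ pulls the arm with the largest index
$$B_k(t)=\hat X_{k,s}+\sqrt{\frac{f_k(t)+2\log(s+1)}{2s}},\qquad s=T_k(t-1).$$
We set $B_k(t)=+\infty$ if $s=0$ or $\hat X_{k,s}=1$, and we break ties in a fixed order. Arm-dependent levels are those of Salomon et al. (2011). The term $\log(s+1)$ is the usual way of making a confidence bound valid for all sample sizes at once, as in Abbasi-Yadkori et al. (2011).

The bad luck of arm $k$ is measured by
$$W_k=\sup_{s\ge1}\big\{2s(\mu_k-\hat X_{k,s})_+^2-2\log(s+1)\big\}.$$
These variables are independent, and $f_k(t)\ge W_k$ implies $B_k(t)\ge\mu_k$. By Hoeffding's inequality,
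$$\mathbb P(W_k>w)\le e^{-w}\sum_{s\ge1}(s+1)^{-2}\le e^{-w}\qquad(w\ge0).\tag{1}$$
Set $G_t=\min\{\Delta_k:f_k(t)\ge W_k\}$, with $G_t=1$ if no arm qualifies, and $F_k(n)=\max_{t\le n}f_k(t)$.

**Lemma 1.** *In every environment, the regret of UCB$(f)$ is at most*
$$2\sum_{t=1}^n\mathbb E[G_t]+\sum_{k:\Delta_k>0}\frac{16}{\Delta_k}\Big(\mathbb E[F_k(n)]+2\log\frac{32}{\Delta_k^2}\Big).$$
*In an environment that is not regular, it is at most $K$.*

For deterministic levels, (1) gives $\mathbb E[G_t]\le e^{-f_{k^*}(t)}$. In particular the choice $f_k(t)=2\log t$, which we call *plain UCB*, has regret $O(\log n)$ everywhere.

**Proof.** The rounds with $\Delta_{I_t}\le2G_t$ account for the first sum. Suppose that arm $k$ is pulled at a round $t\le n$ with $\Delta_k>2G_t$. Some arm has index at least $\mu^*-G_t$, so $B_k(t)>\mu_k+\Delta_k/2$. Put $x=32/\Delta_k^2$. Then $s=T_k(t-1)$ satisfies one of
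$$s=0,\qquad \hat X_{k,s}\ge\mu_k+\frac{\Delta_k}4,\qquad s<\frac x4F_k(n)+\frac x2\log(s+1).$$
Each value of $s$ is used at most once.

The expected number of values of the second kind is at most $\sum_{s\ge1}e^{-s\Delta_k^2/8}\le x/4$. For the third kind, the inequality $\log(s+1)\le\log x+(s+1)/x-1$ gives
$$s<1+\frac x2F_k(n)+x(\log x-1).$$
Since $x\ge32$, the expected total is at most $\frac x2\mathbb E[F_k(n)]+x\log x$. Multiplying by $\Delta_k$ proves the first claim.

If $\mu^*=1$, an optimal arm always has infinite index. A suboptimal arm $k$ is then pulled only until its first reward below $1$, hence at most $1/(1-\mu_k)=1/\Delta_k$ times on average. If no arm is suboptimal, the regret is zero. ∎

We now define the observer. Plain UCB measures time by $\log t$. The observer gives each arm its own logarithmic clock, and erases from this clock the periods in which nobody was seen playing the arm.

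Fix powers of two $1=t_0<t_1<t_2<\cdots$ and a nondecreasing function $a\ge\log2$. Put $d_j=\log(t_j/t_{j-1})$. The observer $S$ acts as follows.

- For each $j\ge1$, he looks once, at a round $U_j$ drawn independently and uniformly from the integers in $(t_j/2,t_j]$. He records the set $V_j=\{I^1_{U_j},\dots,I^M_{U_j}\}$.
- At round $t$, let $J$ be the largest index with $t_J<t$, and $J=0$ if $t=1$. He plays UCB$(f)$ with
$$f_k(t)=a(t)+2\ell_k(t),\qquad \ell_k(t)=\log\frac t{t_J}+\sum_{j=1}^Jd_j\mathbb 1_{\{k\in V_j\}}.$$

Let $d^*(n)=\max\{d_{j+1}:t_j\le n\}$.

**Theorem 2.** *For all policies $A_1,\dots,A_M$, all $\theta$ and all integers $n,n_0\ge1$,*
$$r_n(S)\le8e^{-a(n_0)}\,r_n^*+2n_0+\sum_{k:\Delta_k>0}\frac{32}{\Delta_k}\Big(\frac{a(n)}2+d^*(n)+\sum_{j\ge1:\,t_j<n}d_j\,\mathbb P(k\in V_j)+\log\frac{32}{\Delta_k^2}\Big).$$

The observer can neglect the good arms only while their clocks are small. These clocks run whenever the best policy is seen playing well. So the observer's bad period can outlast that of the best policy only by a factor determined by his own bad luck, and this factor has a small mean.

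**Proof.** Clearly
$$F_k(n)\le a(n)+2d^*(n)+2\sum_{j\ge1:\,t_j<n}d_j\mathbb 1_{\{k\in V_j\}}.$$
By Lemma 1, it remains to bound $\sum_t\mathbb E[G_t]$.

Fix a policy $A_i$ and $y\in(0,1)$. Let $\mathcal K_y=\{k:\Delta_k\le y\}$, which is not empty. Call look $j$ *bad* if $I^i_{U_j}\notin\mathcal K_y$. Let $Z_y$ be the largest $t_j<n$ such that look $j$ is bad, with $Z_y=1$ if there is none.

A look that is not bad contributes to the clock of some arm of $\mathcal K_y$. The $d_j$ of the bad looks with $t_j<n$ add up to at most $\log Z_y$. Hence
$$\sum_{k\in\mathcal K_y}\ell_k(t)\ge\log\frac t{Z_y}\qquad(t\le n).\tag{2}$$

Write $a_0=a(n_0)$, and suppose that $n_0\le t\le n$ and $G_t>y$. Then $W_k>a_0+2\ell_k(t)$ for every $k\in\mathcal K_y$. Summing over these arms and using (2), we get $t<Z_yY_y$, where
$$Y_y=\prod_{k\in\mathcal K_y}e^{(W_k-a_0)/2}\,\mathbb 1_{\{W_k>a_0\}}.$$
There are thus at most $Z_yY_y$ such rounds.

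By (1), each factor of $Y_y$ has mean at most
$$e^{-a_0}+\int_0^\infty\tfrac12e^{w/2}e^{-a_0-w}\,dw=2e^{-a_0}\le1.$$
The factors are independent, so $\mathbb E[Y_y]\le2e^{-a_0}$. The intervals $(t_j/2,t_j]$ are disjoint, so
$$\mathbb E[Z_y]\le1+\sum_{j\ge1:\,t_j<n}t_j\,\mathbb P(\text{look $j$ is bad})\le1+2\sum_{u=1}^n\mathbb P(\Delta_{I^i_u}>y).$$

The variable $Y_y$ depends only on the observer's table, while $Z_y$ depends only on the $U_j$ and on the decisions of $A_i$. They are therefore independent. Integrating over $y$ gives
$$\sum_{t=1}^n\mathbb E[G_t]\le n_0-1+\int_0^1\mathbb E[Y_y]\,\mathbb E[Z_y]\,dy\le n_0-1+2e^{-a_0}\big(1+2r_n(A_i)\big).$$
The right-hand side is at most $n_0+4e^{-a_0}r_n(A_i)$, and we take the best $i$. ∎

For a suboptimal arm $k$, a union bound gives
$$\mathbb P(k\in V_j)\le\frac2{\Delta_kt_j}\sum_{i=1}^Mr_{t_j}(A_i).\tag{3}$$
When the watched policies have polynomial regret, this makes the additive term independent of the horizon.

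**Corollary 3.** *Take $t_j=2^j$ and $a\equiv\log(8/\varepsilon)$ with $\varepsilon\in(0,1]$. Suppose that in $\theta$ we have $r_t(A_i)\le Ct^\alpha$ for all $i$ and $t$, where $C\ge1$ and $0\le\alpha<1$. Then, for all $n$,*
$$r_n(S)\le\varepsilon r_n^*+2+\sum_{k:\Delta_k>0}\frac{32}{\Delta_k}\Big(\frac12\log\frac8\varepsilon+\log\frac{64}{\Delta_k^2}+\frac{1+\log(2MC/\Delta_k)}{1-\alpha}\Big).$$

**Proof.** Put $x=2MC/\Delta_k$. By (3),
$$\sum_jd_j\mathbb P(k\in V_j)\le\int_0^\infty\min(1,xe^{-(1-\alpha)v})\,dv=\frac{1+\log x}{1-\alpha}.$$
Apply Theorem 2 with $n_0=1$. ∎

The observer needs neither $C$ nor $\alpha$. Moreover, both proofs use only that the watched decisions are independent of his table and of his look times. The watched agents may thus share data among themselves, or rely on prior knowledge of $\theta$ that the observer lacks.

## 3. Selectivity

**Definition 4.** *Let $\rho\ge0$. An observer $S$ is $\rho$-selective for $A_1,\dots,A_M$ if*
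$$\forall\theta\in\Theta,\ \forall\rho'>\rho,\qquad r_n(S)\le\rho'r_n^*+O(1).$$
*He is weakly selective if $r_n(S)=O(1+r_n^*)$ for every $\theta$.*

When $r_n^*\to\infty$, the first condition says that $\limsup r_n(S)/r_n^*\le\rho$. The case $\rho=1$ is thus the selectivity of Salomon et al. (2011), with an additive constant that matters only when the best regret is bounded. A $0$-selective observer beats the best policy by an arbitrarily large factor.

**Definition 5.** *A rate is a nondecreasing concave sequence $(g(n))_{n\ge0}$ with $g(0)=0$, $g(1)=1$ and $\log n=O(g(n))$. The class $\mathcal P(g)$ consists of the policies whose regret is $O(g(n))$ in every environment. We set*
$$h(n)=1+\log\frac n{g(n)},\qquad\Lambda(n)=\sum_{t=1}^n\frac{g(t)}{t^2},\qquad\kappa(g)=\limsup_{n\to\infty}\frac{\Lambda(n)}{h(n)}.$$

As we shall see, $h$ is the order of the smallest regret that a policy of $\mathcal P(g)$ can have in a regular environment. The quantity $\Lambda$ is the cost of settling disagreements between such policies.

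Let $S^*$ be the observer of Section 2 with $t_j=2^j$ and $a(t)=1+\log\log\log(t+16)$. Our main result is the following.

**Theorem 6.** *Let $g$ be a rate.*

*(a) If $\kappa(g)=0$, then $S^*$ is $0$-selective for every finite family in $\mathcal P(g)$. If $\kappa(g)>0$, then for every $\rho$ there are two policies in $\mathcal P(g)$ for which no observer is $\rho$-selective.*

*(b) If $\kappa(g)<\infty$, then $S^*$ is weakly selective for every finite family in $\mathcal P(g)$. If $\kappa(g)=\infty$, then there are two policies in $\mathcal P(g)$ for which no observer is weakly selective.*

For example, take $g(n)=\sum_{t\le n}(1+\log t)^{-\beta}\sim n/(\log n)^\beta$ with $\beta>0$. Then $h(n)\sim\beta\log\log n$. The sum $\Lambda(n)$ is bounded if $\beta>1$, of order $\log\log n$ if $\beta=1$, and of order $(\log n)^{1-\beta}$ if $\beta<1$. More generally, $\kappa(g)=\infty$ whenever $g(n)\log n/n\to\infty$.

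We record three elementary facts. Since $g(t)/t$ is nonincreasing, $h$ is nondecreasing and $\Lambda(n)\ge e^{1-h(n)}\log n$. It follows that
$$\log\log n\le h(n)+\Lambda(n),\qquad\text{and}\qquad\kappa(g)<\infty\ \Rightarrow\ h(n)\to\infty.\tag{4}$$
Next, $d_j\le\sum_{t_{j-1}\le t<t_j}1/t$, so $\sum_{j\ge1:\,t_j<n}d_j\,g(t_j)/t_j\le\Lambda(n)$. For watched policies in $\mathcal P(g)$, Theorem 2 and (3) therefore give
$$r_n(S)\le8e^{-a(n_0)}r_n^*+2n_0+C\big(a(n)+d^*(n)+\Lambda(n)\big),\tag{5}$$
where $C$ depends on neither $n$ nor $n_0$. Finally, for $b>1$,
$$\sum_{t=1}^n\Big(\frac{g(t)}t\Big)^b\le\int_0^\infty\min\Big(1,\frac{g(n)}t\Big)^bdt=\frac b{b-1}\,g(n).\tag{6}$$

All our changes of measure rely on one coupling, also used by Jung et al. (2020). Let $\theta$ be regular and let $k$ be suboptimal. Choose $q\in(0,1)$ such that $\tilde\Delta=q\mu_k+1-q-\mu^*>0$. Let $\tilde\theta$ be obtained from $\theta$ by replacing $\nu_k$ with
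$$q\nu_k+(1-q)\delta_1.\tag{7}$$
In $\tilde\theta$, arm $k$ is optimal and all other gaps are at least $\tilde\Delta$.

We build the tables of $\tilde\theta$ from those of $\theta$ by overwriting each reward of arm $k$ with $1$, independently with probability $1-q$. The players keep the same internal randomness. Any prescribed set of at most $x$ entries is left intact with probability at least $q^x$, independently of the whole experiment in $\theta$.

The next lemma extends to all rates the order of the lower bound of Salomon et al. (2011) for $\alpha$-consistent policies.

**Lemma 7.** *If $A\in\mathcal P(g)$ and $\theta$ is regular, then $h(n)=O(1+r_n(A,\theta))$.*

**Proof.** Take $k$ and $\tilde\theta$ as in (7), and let $x=2\mathbb E_\theta[T_k(n)]\le2r_n(A,\theta)/\Delta_k$. If $x>n/2$, the bound follows from $h(n)\le n$.

Otherwise, we use that $\mathbb P_\theta(T_k(n)\le x)\ge1/2$. On this event, if the first $\lfloor x\rfloor$ rewards of arm $k$ are intact, the first $n$ rounds are the same in $\tilde\theta$. Hence $\tilde\Delta nq^x/4\le r_n(A,\tilde\theta)=O(g(n))$, that is, $x\log(1/q)\ge h(n)-O(1)$. ∎

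The positive statements of Theorem 6 are contained in the following bound.

**Proposition 8.** *Let $A_1,\dots,A_M\in\mathcal P(g)$ and $\theta\in\Theta$. There is a constant $C$ such that, for every $\varepsilon>0$,*
$$r_n(S^*)\le\Big(\varepsilon+C\frac{\Lambda(n)}{h(n)}\Big)(1+r_n^*)+O(1).$$

**Proof.** By Lemma 1, we may assume that $\theta$ is regular. We have $d^*(n)=\log2\le\Lambda(n)$, and $a(n)=o(h(n)+\Lambda(n))$ by (4). Choose $n_0$ with $8e^{-a(n_0)}\le\varepsilon/2$. Then (5) gives
$$r_n(S^*)\le\tfrac\varepsilon2r_n^*+o(h(n))+C'\Lambda(n)+O(1),$$
with $C'$ independent of $\varepsilon$. Lemma 7, applied to each $A_i$, gives $h(n)=O(1+r_n^*)$, and the claim follows. ∎

Below the threshold, the policies need not share a common rate.

**Corollary 9.** *The observer $S^*$ is $0$-selective for every finite family of policies whose regret is $o(n/\log n)$ in each environment. This includes all $\alpha$-consistent policies with $\alpha<1$.*

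**Proof.** Again we may assume that $\theta$ is regular. Lemma 7, with a rate of order $n/\log n$, gives $\log\log n=O(1+r_n^*)$. By (3), $\mathbb P(k\in V_j)=o(1/j)$ for each suboptimal $k$. The sum over $k$ in Theorem 2 is therefore $o(\log\log n)$, and $n_0$ may be taken as large as we wish. ∎

## 4. Lower bounds near Hannan consistency

The obstacle to selection is a lasting disagreement. Suppose that one policy has always played arm $k$ while the other has nearly always avoided it. Either may be right, so the observer must test arm $k$ himself. If the disagreement lasts $\tau$ rounds, this takes about $\log\tau$ pulls. A policy of $\mathcal P(g)$ can afford to be stubborn for a random time $\tau$ with $\mathbb E[\log\min(\tau,n)]$ of order $\Lambda(n)$.

**Proposition 10.** *Let $\theta$ be regular, and let $k,q,\tilde\theta$ be as in (7). There are constants $c,C_0>0$, depending only on $\theta,k,q$, with the following property. For every rate $g$, there exist $A_1,A_2\in\mathcal P(g)$ such that*
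$$r_n(A_1,\theta)\le C_0h(n),\qquad r_n(A_2,\tilde\theta)=O(\log n),$$
*and every observer with $r_n(S,\tilde\theta)=O(\sqrt n)$ satisfies*
$$r_n(S,\theta)\ge c\Lambda(n)-O(1).$$

The observer may know both policies and look at every round. When $\Lambda/h\to\infty$, this shows that the ratio in Proposition 8 has the optimal order. Indeed, a ratio $O(\Lambda/h)$ in $\tilde\theta$ gives regret $O(\log^2n)$ there, and so forces a ratio of order at least $\Lambda/h$ in $\theta$.

**Proof.** *The two policies.* Let $k^*$ be optimal in $\theta$. Let $A_1$ be UCB$(f)$ with $f_{k^*}(t)=2\log t$ and $f_l(t)=2h(t)$ for $l\ne k^*$. Lemma 1 gives $r_n(A_1,\theta)\le C_0h(n)$ with $C_0$ independent of $g$. In an arbitrary environment, $\mathbb E[G_t]\le t^{-2}+(g(t)/t)^2$ and $F_l(n)=O(\log n)$. So $A_1\in\mathcal P(g)$ by (6).

Put $\gamma(t)=g(t)-g(t-1)$, a nonincreasing sequence with $\gamma(1)=1$. The policy $A_2$ draws $\tau\in\{1,2,\dots,\infty\}$ with $\mathbb P(\tau\ge t)=\gamma(t)$. It pulls arm $k$ during the first $\tau$ rounds, then starts plain UCB afresh. Since $\mathbb E[\min(\tau,n)]=g(n)$, we have $A_2\in\mathcal P(g)$. In $\tilde\theta$ the first phase costs nothing, so the regret there is $O(\log n)$.

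*The cost of a disagreement.* Consider the auxiliary experiment in which $A_2$ pulls arm $k$ forever. Let $u(t)$ be the observer's expected number of pulls of $k$ up to round $t$ in this experiment, under $\theta$. The auxiliary experiment is independent of $\tau$, and it coincides with the true one during the first $\tau$ rounds. Writing $\tau_n=\min(\tau,n)$, we obtain
$$r_n(S,\theta)\ge\Delta_k\,\mathbb E[u(\tau_n)].\tag{8}$$

Let $C_1=4C_0/\Delta_k$. By Markov's inequality, the following event has probability at least $1/2$ in the auxiliary experiment under $\theta$: up to round $t$, the observer pulls $k$ at most $4u(t)$ times and $A_1$ pulls it at most $C_1h(t)$ times. If in addition $\tau\ge t$ and the corresponding initial entries of their two tables are intact, the observer's first $t$ rounds are the same in $\tilde\theta$. Thus
$$\frac{\tilde\Delta}2\,\big(t-4u(t)\big)\,\gamma(t)\,q^{4u(t)+C_1h(t)}\le r_t(S,\tilde\theta)=O(\sqrt t).\tag{9}$$

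Put $L=\log(1/q)$ and $\eta=1/(4+4C_1L)$. Call $t$ *typical* if $\gamma(t)\ge t^{-\eta}$. For such $t$, the inequality $g(t)/t\ge\gamma(t)$ gives $h(t)\le1+\eta\log t$. Hence $\gamma(t)q^{C_1h(t)}\ge q^{C_1}t^{-1/4}$. By (9), either $u(t)\ge t/8$ or $q^{4u(t)}=O(t^{-1/4})$. In both cases,
$$u(t)\ge\frac{\log t}{16L}-O(1)\qquad\text{for typical }t.\tag{10}$$

*Averaging over $\tau$.* Suppose that $[2^j,2^{j+1})$ contains an atypical integer, and let $s$ be the smallest one. The probability that $\tau_n$ is an atypical element of this interval is at most $\mathbb P(\tau\ge s)=\gamma(s)\le2^{-\eta j}$. Therefore, uniformly in $n$,
$$\mathbb E\big[\log(\tau_n)\,\mathbb 1_{\{\tau_n\text{ atypical}\}}\big]\le\sum_{j\ge0}(j+1)2^{-\eta j}<\infty.$$
Together with (8) and (10), this gives $r_n(S,\theta)\ge\frac{\Delta_k}{16L}\mathbb E[\log\tau_n]-O(1)$. Finally,
$$\Lambda(n)=\mathbb E\Big[\sum_{t=1}^n\frac{\min(\tau,t)}{t^2}\Big]\le\mathbb E[\log\tau_n]+2.$$
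The claim follows with $c=\Delta_k/(16L)$. ∎

**End of the proof of Theorem 6.** Fix a regular $\theta$. An observer who is weakly selective for the pair of Proposition 10 has regret $O(\log n)$ in $\tilde\theta$ and $O(h(n))$ in $\theta$. The proposition then forces $\Lambda=O(h)$. This proves both negative statements when $\kappa(g)=\infty$, because $\rho$-selectivity implies weak selectivity.

Suppose now that $0<\kappa(g)<\infty$. By (4), $h(n)\to\infty$, so $g(n)=o(n)$. For $\lambda\ge1$, the sequence $g_\lambda(n)=\min(n,\lambda g(n))$ is a rate, and $\mathcal P(g_\lambda)=\mathcal P(g)$. Its associated functions satisfy $h_\lambda\le h$ and $\Lambda_\lambda\ge\lambda\Lambda-O(1)$.

Apply Proposition 10 to $g_\lambda$. A $\rho$-selective observer for the resulting pair would give
$$c\lambda\Lambda(n)\le(\rho+1)C_0h(n)+O(1),$$
and so $c\lambda\kappa(g)\le(\rho+1)C_0$. Since $c$ and $C_0$ do not depend on $\lambda$, this fails for large $\lambda$. ∎

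## 5. The number of looks

The observer $S^*$ looks about $\log_2n$ times in $n$ rounds. When $\kappa(g)=0$, fewer looks are enough, and the relevant scale is
$$Q(n)=\sum_{t=1}^n\frac1{t\,h(t)}.$$
It has order $\log\log n$ for $g(n)=n^\alpha$ with $0<\alpha<1$. It has order $\log n/\log\log n$ for $g(n)\sim n/(\log n)^\beta$.

### 5.1 Slightly more than $Q(n)$ looks suffice

**Theorem 11.** *Suppose that $\kappa(g)=0$, and let $\omega\ge1$ be nondecreasing with $\omega(n)\to\infty$. There is an observer with $N(n)\le1+3\omega(n)Q(n)$ who is $0$-selective for every finite family in $\mathcal P(g)$.*

**Proof.** Keep the function $a$ of $S^*$, and take $t_{j+1}=t_j\,2^{\lceil h(t_j)/\omega(t_j)\rceil}$. Since $h$ is nondecreasing and tends to infinity, $d^*(n)=o(h(n))$. Also $\Lambda(n)=o(h(n))$ by assumption, and then $a(n)=o(h(n))$ by (4). Selectivity follows from (5) and Lemma 7 in regular environments, and from Lemma 1 in the others.

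For $t_j\le t<t_{j+1}$, we have $h(t)\le h(t_j)+d_{j+1}\le3\omega(t_j)d_{j+1}$. Hence
$$\sum_{t_j\le t<t_{j+1}}\frac1{t\,h(t)}\ge\frac1{3\omega(t_j)}.$$
So at most $3\omega(n)Q(n)$ indices $j\ge1$ satisfy $t_j\le n$. At most one further look takes place by round $n$. ∎

The schedule obtained for $g(n)=\sqrt n$ has $d^*(n)=o(\log n)$. By the same argument, this one observer is $0$-selective for all finite families of $\alpha$-consistent policies, whatever $\alpha<1$. He uses $O(\omega(n)\log\log n)$ looks.

### 5.2 Fewer looks do not help

Let us first see what is possible without looking. Let $D_k(\theta)$ be the infimum of $KL(\nu_k,\nu)$ over the laws $\nu$ on $[0,1]$ with mean larger than $\mu^*$, and put $C(\theta)=\sum_{k:\Delta_k>0}\Delta_k/D_k(\theta)$. Two known results apply in regular environments:

- one policy satisfies $\limsup r_n/\log n\le C(\theta)$ in all of them (Garivier et al., 2022);
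- every $\alpha$-consistent policy satisfies $\liminf r_n/\log n\ge(1-\alpha)C(\theta)$ (Salomon et al., 2011).

Before starting the first policy, pull each arm until it pays less than $1$. This phase costs at most $K$, and it never ends if $\mu^*=1$. We obtain an observer who never looks and is $\frac1{1-\alpha}$-selective for $\alpha$-consistent policies. The next theorem shows that $o(Q(n))$ looks cannot improve this guarantee.

**Theorem 12.** *Suppose that $\kappa(g)=0$ and $\log g(n)/\log n\to\alpha\in(0,1]$. Let $\rho<1/(1-\alpha)$, where $1/0=\infty$. There are two policies in $\mathcal P(g)$ for which no observer satisfying $\mathbb E_\theta[N(n)]=o(Q(n))$ for all $\theta$ is $\rho$-selective.*

The proof remains valid if a look reveals all past decisions. We do not determine the best ratio in the critical case, where the number of looks is a constant times $Q(n)$.

**Proof.** *The two policies.* Let $\theta^\circ=(\delta_{1/2},\delta_0,\dots,\delta_0)$. For any rate $g$, put $m_g(t)=\lceil\log_2(t/g(t))\rceil$, and define a policy $A^g$ with two phases. In the first phase, at round $t$, it pulls the first arm $k\ge2$ with $T_k(t-1)<m_g(t)$, or arm $1$ if there is none. As soon as a reward differs from what $\theta^\circ$ would pay, it starts plain UCB afresh.

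We check that $A^g\in\mathcal P(g)$. The second phase and the first-phase pulls of arms $k\ge2$ cost $O(\log n)$. It remains to count the first-phase pulls of arm $1$ when this arm is suboptimal.

- If $\nu_1\ne\delta_{1/2}$, their number is dominated by a geometric variable.
- If $\nu_1=\delta_{1/2}$, some arm $k$ has mean above $1/2$, so $\nu_k(\{0\})\le q$ for some $q\in(0,1/2)$. A first-phase pull of arm $1$ at round $t$ requires the first $m_g(t)$ rewards of arm $k$ to vanish. The expected count is at most $\sum_{t\le n}q^{m_g(t)}$, which is $O(g(n))$ by (6).

Choose $\sigma\in(0,\alpha)$ with $1-\sigma>\rho(1-\alpha)$, and let $g'(n)=n^\sigma$. Take $A_1=A^g$ and $A_2=A^{g'}$, which both belong to $\mathcal P(g)$. Write $m_1=m_g$ and $m_2=m_{g'}$. Then
$$r_n(A_1,\theta^\circ)\le\frac{K-1}2\,m_1(n).\tag{11}$$
Assume that $S$ is $\rho$-selective for this pair and that $\mathbb E_{\theta^\circ}[N(n)]=o(Q(n))$.

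*The cost of not looking.* Fix $q<1/2$ such that $b=(1-\sigma)\log_2(1/q)<1$. For $k\ge2$, let $\theta^k$ be the modification (7) of $\theta^\circ$. The count above gives $r_n(A_2,\theta^k)=O(n^{1-b})$. By selectivity,
$$r_n(S,\theta^k)=O(n^{1-b})=O\big(nq^{m_2(n)}\big).$$

Let $s<n$ and $0\le x\le n/2$. Let $E$ be the event that the observer does not look during $(s,n]$ and pulls arm $k$ at most $x$ times up to round $n$. Suppose that $E$ occurs in $\theta^\circ$. Suppose also that the first $\lfloor x\rfloor$, $m_1(s)$ and $m_2(s)$ rewards of arm $k$ are intact in the tables of $S$, $A_1$ and $A_2$ respectively. Then the watched policies make the same decisions in $\theta^k$ up to round $s$, and the observer behaves in the same way up to round $n$. Therefore
$$\mathbb P_{\theta^\circ}(E)\,q^{x+m_1(s)+m_2(s)}\,\frac{\tilde\Delta n}2=O\big(nq^{m_2(n)}\big).$$
In other words, $\mathbb P_{\theta^\circ}(E)=O(q^{z-x})$, where
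$$z=m_2(n)-m_2(s)-m_1(s).$$

We shall find $\rho_1>\rho$ and a sequence of intervals $(s,n]$ along which
$$\mathbb E_{\theta^\circ}[N(n)-N(s)]\to0,\qquad z\to\infty,\qquad z\ge\rho_1m_1(n).\tag{12}$$
Granting this, take $x=z-\sqrt z$, which is $O(\log n)$. Then $\mathbb P_{\theta^\circ}(T_k(n)\le x)\to0$ for each $k\ge2$. Thus
$$r_n(S,\theta^\circ)\ge(1-o(1))\frac{K-1}2\,z.$$
By (11), for any $\rho'\in(\rho,\rho_1)$, the difference $r_n(S,\theta^\circ)-\rho'r_n(A_1,\theta^\circ)$ tends to infinity along the sequence. This contradicts selectivity.

*Proof of (12) when $\alpha<1$.* Here $Q(n)=O(\log\log n)$. Let $n_l=2^{R^l}$ for an integer $R\ge2$. Then $\mathbb E_{\theta^\circ}[N(n_l)]=o(l)$, so the first condition of (12) holds along a subsequence of the intervals $(n_{l-1},n_l]$. On these intervals,
$$\frac z{\log_2n}\to(1-\sigma)\Big(1-\frac1R\Big)-\frac{1-\alpha}R,\qquad\frac{m_1(n)}{\log_2n}\to1-\alpha.$$
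By the choice of $\sigma$, the other two conditions hold if $R$ is large.

*Proof of (12) when $\alpha=1$.* Here $h(n)=o(\log n)$, and $h(n)\to\infty$ by (4). Let $n_l=2^{2^l}$ and $H_l=\lceil h(n_l)\rceil$, and let $R$ be a positive integer. The interval $(n_{l-1},n_l]$ contains $p_l=\lfloor2^{l-1}/(RH_l)\rfloor$ disjoint intervals of the form $(s,2^{RH_l}s]$, and $p_l\to\infty$.

Since $Q(n_{l+1})-Q(n_l)\le2^l/h(n_l)=O(p_l)$, we get
$$\mathbb E_{\theta^\circ}[N(n_l)]=o(p_1+\dots+p_l).$$
So the first condition of (12) holds along a sequence of these short intervals that goes to infinity. On such an interval $(s,n]\subset(n_{l-1},n_l]$,
$$m_1(s)\le m_1(n)\le2H_l,\qquad z\ge(1-\sigma)RH_l-1-2H_l.$$
The other two conditions again hold if $R$ is large. ∎
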